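# Exact $k$-means with runtime bounded by the dimension of the data

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual-tree $k$-means has a runtime bound in terms of the intrinsic dimension of the centroids. But the centroids are produced by the algorithm, and they need not lie near the data. We ask for how many iterations they stay low-dimensional when the data is. For $N$ points with expansion constant $2^d$ and uniformly random seeds, we show that the expansion constant of the centroids after $T$ iterations is at most $(2dT)^{O(d^2)}\log N$ with high probability, whatever $k$ and the ambient dimension are. With uniform or $k$-means++ seeds, the first $T$ Lloyd iterations can be computed *exactly* in $(2dT)^{O(d^2)}N\log^2N$ vector operations. To our knowledge this is the first near-linear bound in arbitrary ambient dimension that assumes nothing beyond the expansion constant of the data. Polynomial growth in $T$ cannot be avoided. For every $\gamma>0$ there is data of bounded expansion constant on which $N^\gamma$ iterations from uniform seeds need $(kN)^{1-\gamma}$ time, unless the Strong Exponential Time Hypothesis fails.

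## 1. Introduction

The usual way to compute a $k$-means clustering of a dataset $S$ of $N$ points is Lloyd's algorithm. It takes $k$ data points, the *seeds*, as centroids, and then alternates between two steps:

1. Give every point to its closest centroid, which we call its *owner*.
2. Move every centroid to the mean of the points it owns.

Done directly, an iteration takes $O(kN)$ distance calculations. Curtin (2016) gave a dual-tree implementation with the per-iteration bound

$$O\big(c_k^4c_{qk}^5(N+i_t)+c_k^9\,k\log k\big).\tag{1}$$

Here $i_t$ is the imbalance of a cover tree on $S$, $c_k$ is the expansion constant of the current centroids, and $c_{qk}$ is the largest expansion constant obtained by adding at most one data point to them.

Neither $c_k$ nor $c_{qk}$ is a property of the input, and Curtin leaves their relation to the expansion constant of $S$ unresolved. Averaging does not preserve intrinsic dimension: the convex hull of a curve can have any dimension. So even if the seeds resemble the data, later centroids may not.

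We therefore ask *how fast Lloyd's algorithm can raise the intrinsic dimension of its own centroids*. For data of bounded expansion constant and uniform seeds, the worst-case growth is logarithmic in the number of iterations. Writing $2^d$ for the expansion constant of the data, our results are as follows.

- **Locality.** Throughout the first $T$ iterations, each point is owned by a centroid that began at one of its $(2dT)^{O(d^2)}\log N$ nearest seeds. A bound of the same form holds for the number of centroids that change when a non-seed point is deleted.

- **Runtime from the data alone.** An algorithm with fixed candidate lists reproduces Lloyd's iterations exactly. For fixed $d$, it performs $N^{o(1)}$ iterations in $N^{1+o(1)}$ vector operations, for every $k$ (Table 1).

- **Dimension of the centroids.** With uniform seeds, $\log c_{qk}=O(d^2\log(2dT)+\log\log N)$ after $T$ iterations. On some datasets $\log c_{qk}=\Omega(d\log T)$.

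- **A sharp threshold.** Under the Strong Exponential Time Hypothesis (SETH), $N^{o(1)}$ cannot be replaced by $N^\gamma$ for any $\gamma>0$ independent of $d$. At that point brute force is nearly optimal.

| Algorithm | Worst-case time per iteration | Dimension assumed for | Memory |
|---|---|---|---|
| naive | $O(kN)$ | nothing | $O(k+N)$ |
| Elkan | $O(k^2+kN)$ | nothing | $O(k^2+kN)$ |
| Hamerly | $O(k^2+kN)$ | nothing | $O(k+N)$ |
| dual-tree | Equation (1) | centroids of every iteration | $O(k+N)$ |
| **fixed-list** | $(2dT)^{O(d^2)}N\log^2N$ | data | $(2dT)^{O(d^2)}N\log N$ |

*Table 1. Bounds for exact Lloyd iterations. The last row holds with high probability over uniform or $k$-means++ seeds, and also bounds the total for all $T$ iterations.*

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 explains the four ideas behind locality, Section 5 gives the algorithm, and Section 6 states the theorems. Section 7 lists what remains open. Complete proofs are in the appendix.

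## 2. Scaling exact $k$-means

The methods of Pelleg and Moore (1999), Elkan (2003) and Hamerly (2010) skip many distance calculations in practice, but their worst-case bounds do not improve on $O(kN)$. In fixed ambient dimension, exact nearest neighbor structures do improve on it (Clarkson, 1988), with savings that vanish as that dimension grows. In high dimension, batch nearest neighbor search on arbitrary sets needs nearly quadratic time under SETH (Williams, 2005; Alman and Williams, 2015). That does not settle our question, because here an adversary chooses only the data. The centroids come from random seeds and Lloyd's dynamics.

The closest result to ours is Equation (1). Elkin and Kurlin (2022) later found gaps in earlier cover tree analyses. Their repaired search bounds (Elkin and Kurlin, 2023) still involve the expansion constant of the reference set, which in $k$-means is the set of centroids. We do not use any cover tree bound.

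Restricting each point to a few candidate centroids is a known heuristic (Wang et al., 2012; Agustsson et al., 2016). It may change the result, and the list size is a tuning parameter. We prove a list size that suffices for exactness. Near-linear approximation algorithms for the $k$-means objective are known in doubling metrics (Cohen-Addad et al., 2021; Jiang et al., 2025), but they do not compute Lloyd's iterates. Ginart et al. (2019) limit the effect of a deletion by rounding the centroids. Our deletion bound concerns the unmodified algorithm.

## 3. Expansion constants and seeds

Let $S\subset\mathbb R^D$ have $N\ge2$ points. Let $B(x,r)$ be the closed Euclidean ball, and put $B_S(x,r)=S\cap B(x,r)$. The *expansion constant* of $S$ (Karger and Ruhl, 2002) is the least $c\ge2$ with $|B_S(x,2r)|\le c\,|B_S(x,r)|$ for all $x\in S$ and $r>0$. We assume $c\le2^d$, so $d\ge1$ and

$$|B_S(x,\lambda r)|\le(2\lambda)^d\,|B_S(x,r)|\qquad(x\in S,\ \lambda\ge1).\tag{2}$$

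The centroids after $t$ iterations are $C_t=(z_1^t,\dots,z_k^t)$, and $r_t(x)$ is the distance from $x$ to $C_t$. We write $c_k(t)$ for the expansion constant of $C_t$. We write $c_{qk}(t)$ for the largest expansion constant among $C_t$ and the sets $C_t\cup\{x\}$ with $x\in S$.

The *cell* of a centroid is the set of points it owns. Ties go to the smaller index, and a centroid with an empty cell stays where it is. Distinct centroids remain distinct, because their bisector separates their next positions, strictly on one side.

*Uniform seeds* are a uniformly random $k$-subset of $S$. With *$k$-means++ seeds* (Arthur and Vassilvitskii, 2007), the first seed is uniform, and each later one is drawn with probability proportional to squared distance from the earlier ones. The seeds are part of the input, so our runtimes exclude drawing them. As in Equation (1), an operation on vectors costs one unit.

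## 4. Localization strategies

Call a region a *hole* if it contains data but no centroid. A large hole produces large cells, and centroids with large cells can jump far. The main difficulty is to rule out holes that grow by a constant factor in every iteration.

**Strategy one.** Measure length locally. A *scale* is a 1-Lipschitz function $f:\mathbb R^D\to(0,\infty)$. The main example is $f_M(x)$, the distance from $x$ to its $(M+1)$-th nearest seed, for $1\le M<k$. Given a number of iterations $T$, put

$$\varepsilon=\frac1{20T}.$$

A run is *$f$-covered at time $t$* if $r_t(x)\le\varepsilon f(x)$ for all $x\in S$. While a run is covered, each centroid stays within a small fraction of $f$ from its seed.

**Strategy two.** Localize the cost. Lloyd's algorithm never increases $\sum_xr_t(x)^2$, but this says little about any one region. We use $\sum_xw(x)r_t(x)^2$ instead, where $w$ decays away from a point of interest. If $\ln w$ varies by $\chi$ within each cell, an iteration multiplies this sum by at most $\cosh\chi$. The loss is of second order in $\chi$. This step is modeled on weighted energy estimates for the heat equation (Davies, 1992).

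**Strategy three.** Let small cells keep themselves small. Small cells make $\chi$ small, so the localized cost stays bounded. By (2), a large hole would contain enough points to violate that bound. Hence the cells are small again at the next iteration. In particular, the covering radius grows by a factor of at most $O_d(T^{d/4})$ in $T$ iterations.

**Strategy four.** Use randomness only at the start. For both kinds of seeds, no point is far from its nearest seed compared with its $M$-th nearest, once $M$ is a large multiple of $\log N$. The rest of the argument is deterministic.

## 5. The fixed-list $k$-means algorithm

Algorithm 1 gives each point a list of centroid indices and searches only that list in every iteration. It tests that the run is covered, and restarts with longer lists if the test fails. The list size therefore adapts to the instance, and $d$ need not be known.

A *2-spanner* of $S$ is a weighted graph on $S$ whose path distances lie between the Euclidean distances and twice those distances.

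> **Algorithm 1.** Fixed-list $k$-means.
>
> **Input:** dataset $S$, seeds $C_0$, number of iterations $T$. **Output:** $C_1,\dots,C_T$.
>
> 1. Build a 2-spanner $G$ of $S$, and set $M\gets1$.
> 2. If $M\ge k$, run $T$ brute-force iterations and return.
> 3. For each $x\in S$, find its $M+1$ nearest seeds in $G$. Let $\mathcal L(x)$ hold their indices, and let $f(x)$ be half the largest of their distances from $x$ in $G$.
> 4. Starting from $C_0$, for $t=0,\dots,T-1$:
>    - Assign each $x$ to the nearest $z_j^t$ with $j\in\mathcal L(x)$.
>    - If some $x$ is more than $\varepsilon f(x)$ from that centroid, double $M$ and go to line 2.
>    - Compute $C_{t+1}$ from the assignments.
> 5. Return $C_1,\dots,C_T$.

## 6. Theoretical results

Define

$$\Lambda(d,T)=2\sqrt T\,\big(24(d+3)\sqrt T\big)^{1+d/2},\qquad M(d,T)=\big\lceil12\ln N\,\big(8\Lambda(d,T)\big)^{d+2}\big\rceil .$$

Thus $M(d,T)=(2dT)^{O(d^2)}\log N$. For fixed $d$ it is $O(T^{(d+2)(d+4)/4}\log N)$.

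**Theorem 1.** *For every dataset and every choice of distinct seeds in it, Algorithm 1 returns the same centroids as $T$ brute-force Lloyd iterations.*

*Proof (sketch; see A.1).* While the tests pass, a centroid outside $\mathcal L(x)$ cannot come within $f(x)/2$ of $x$. ∎

**Theorem 2.** *Let $S$ have expansion constant at most $2^d$, and use uniform or $k$-means++ seeds. With probability at least $1-2/N^2$, the following hold for all $T\ge1$.*

*(a) For every $x\in S$ and $t\le T$, the owner of $x$ in $C_t$ began at one of the $M(d,T)$ seeds nearest to $x$.*

*(b) Algorithm 1 takes $2^{O(d)}M(d,T)\,N\,(T+\log N)$ expected time and $2^{O(d)}M(d,T)\,N$ memory.*

*(c) If any one non-seed point is deleted and the run is repeated from the same seeds, at most $M(d+1,T)$ of the centroids in $C_T$ change.*

*Proof (sketch; see A.2).* Strategy four gives $r_0\le f/\Lambda(d,T)$ for the relevant scales. Strategies two and three then keep the run covered up to time $T$, and Strategy one gives the three claims. ∎

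Theorem 2 covers a complete run under a common stopping rule. Suppose we use $k$-means++ seeds and stop when an iteration removes less than a fraction $\delta$ of the cost. The expected initial cost is at most $8(\ln k+2)$ times the optimum (Arthur and Vassilvitskii, 2007). By Markov's inequality, the run stops within $O(\delta^{-1}\log N)$ iterations with probability at least $1-1/N$. For fixed $d$ and $\delta$, all its iterations together take $N\operatorname{polylog}N$ time.

We next bound the parameters in Equation (1).

**Theorem 3.** *Let $S$ have expansion constant at most $2^d$, and use uniform seeds. With probability at least $1-2/N^2$, for all $T\ge1$,*

$$c_k(T)\le c_{qk}(T)\le11\cdot16^d\,M(d,T).$$

*Proof (sketch; see A.3).* Balls larger than the local scale hold about as many centroids as seeds. Smaller balls can only be reached by a few centroids. ∎

The last theorem shows that the dependence on $T$ is necessary.

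**Theorem 4.** *For every $\gamma\in(0,1/2]$ there is $d=O(1/\gamma)$ with the following properties. Consider instances with expansion constant at most $2^d$, ambient dimension $O_\gamma(\log^2N)$, uniform seeds, and $T\le N^\gamma$.*

*(a) There are such instances, with $T\to\infty$, on which with probability $1-o(1)$*

$$c_{qk}(T)\ge N^{1-\gamma}\ge T^{\Omega(d)}\qquad\text{and}\qquad c_k(T)\ge T^{1/23}.$$

*(b) Unless randomized SETH fails, no algorithm outputs $C_1,\dots,C_T$ on all such instances in $O((kN)^{1-\gamma})$ time with probability at least $2/3$ over the seeds and its own coins.*

*Proof (sketch; see A.4).* Place data at the squares of an arithmetic progression, along many rays from the origin. The centroids on all rays drift outward together and leave a hole at the inner ends of the rays. A second family of centroids waits at a fixed distance from those ends. When the hole reaches it, the assignment step must solve an instance of Orthogonal Vectors. ∎

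## 7. Conclusion and future directions

From uniform seeds, the centroids inherit the low intrinsic dimension of the data and lose it at a rate that is logarithmic in the number of iterations in the worst case. On data of bounded expansion constant, a subpolynomial number of exact iterations takes almost linear time, while a polynomial number can be almost as hard as on arbitrary data.

Three questions remain. First, the worst-case exponent of $T$ in $c_{qk}(T)$ lies between $\Omega(d)$ and $O(d^2)$, and we have not determined it. Second, Theorem 4 is proved only for uniform seeds, so long runs from $k$-means++ seeds may be easier. Third, our results are asymptotic. The constants in $M(d,T)$ are large, and we have not measured the list sizes that Algorithm 1 reaches on real data.

## A. Supplementary material

### A.1 Correctness proof

**Definition 1.** Given a scale $f$, a move from $u$ to $v$ is a *hop* if $\|u-v\|\le\frac{\varepsilon}{1-\varepsilon}f(u)$.

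**Lemma 1.** *Let $f$ be a scale.*

*(i) If the run is $f$-covered at time $t$, then the move from a point to its owner, the move from the owner to the point, and each move from $z_j^t$ to $z_j^{t+1}$ are hops.*

*(ii) If $v$ is reached from $u$ in at most $3T$ hops, then $\|u-v\|\le f(u)/5$ and $\|u-v\|\le f(v)/4$.*

*(iii) Let $t\le T$, and let the run be $f$-covered at all times before $t$. If $\|x-z_j^t\|\le f(x)/2$, then $\|x-z_j^0\|<f(x)$.*

*Proof.* (i) If $z$ owns $x$, then $\|x-z\|\le\varepsilon f(x)\le\varepsilon f(z)+\varepsilon\|x-z\|$. This gives the first two claims. The points within one hop from $z$ form a ball, so they include the mean of the cell of $z$.

(ii) Let the chain be $u=u_0,u_1,\dots$, and put $F_i=f(u)+\|u_i-u\|\ge f(u_i)$. Then $F_{i+1}\le F_i/(1-\varepsilon)$. Hence

$$f(u)+\|u-v\|\le\frac{f(u)}{1-3T\varepsilon}=\frac{20}{17}f(u).$$

This gives the first bound. The second follows because $f(v)\ge\frac45f(u)$.

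(iii) By (i) and (ii), $\|z_j^t-z_j^0\|\le f(z_j^t)/4\le\frac38f(x)$. So $\|x-z_j^0\|\le\frac78f(x)$. ∎

*Proof of Theorem 1.* Consider the function $f$ in line 3. It is positive because the seeds are distinct. Since $2f$ is 1-Lipschitz for distances in $G$, the function $f$ is 1-Lipschitz on $S$. It extends to a scale by $f(u)=\min_{x\in S}(f(x)+\|u-x\|)$. A seed at distance less than $f(x)$ from $x$ has distance less than $2f(x)$ in $G$, so its index is in $\mathcal L(x)$.

Suppose the iterations before time $t$ were exact and passed their tests. The run was then $f$-covered at those times. By Lemma 1(iii), every centroid within $f(x)/2$ of $x$ at time $t$ is listed in $\mathcal L(x)$. So the test at time $t$ passes if and only if the run is $f$-covered at time $t$. When it passes, every assignment is correct, including ties. The theorem follows by induction. ∎

### A.2 Runtime bound proof

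We begin with the localized cost. The calculation within one cell is a form of the classical bound on the inefficiency of a mean taken with the wrong weights (Tukey, 1948).

**Lemma 2.** *Let $w:S\to(0,\infty)$ satisfy $|\ln w(x)-\ln w(x')|\le\chi$ whenever $x$ and $x'$ have the same owner at time $t$. Then*

$$\sum_{x\in S}w(x)\,r_{t+1}(x)^2\le\cosh\chi\,\sum_{x\in S}w(x)\,r_t(x)^2.$$

*Proof.* Fix a cell with $n\ge1$ points, centroid $z$ and mean $z'$. All sums below are over this cell. Put

$$W=\sum w(x),\qquad z_w=\frac1W\sum w(x)\,x,\qquad V=\sum w(x)\|x-z_w\|^2.$$

The weighted mean minimizes the weighted cost, so $V\le\sum w(x)\|x-z\|^2$. Also $z'-z_w=\sum\big(\frac1n-\frac{w(x)}W\big)(x-z_w)$. By Cauchy–Schwarz,

$$\|z'-z_w\|^2\le V\sum\frac1{w(x)}\Big(\frac1n-\frac{w(x)}W\Big)^2=V\Big(\frac1{n^2}\sum\frac1{w(x)}-\frac1W\Big).$$

Therefore

$$\sum w(x)\|x-z'\|^2=V+W\|z'-z_w\|^2\le\frac V{n^2}\sum_{x,x'}\frac{w(x)}{w(x')}\le V\cosh\chi,$$

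where the last step pairs $(x,x')$ with $(x',x)$. Now use $r_{t+1}(x)\le\|x-z'\|$ and add over the cells. ∎

The next lemma limits the growth of holes. It holds for arbitrary initial centroids.

**Lemma 3.** *Let $S$ have expansion constant at most $2^d$, let $g$ be a scale, and put $\theta=1/(3(d+3)\sqrt T)$. If $r_0\le(\theta/8)^{1+d/2}g$ on $S$, then $r_t\le\theta g$ on $S$ for all $t\le T$.*

*In particular, if a scale $f$ satisfies $r_0\le f/\Lambda(d,T)$ on $S$, then the run is $f$-covered at all times $t\le T$.*

*Proof.* Assume the claim for all times before $t$, and fix $y\in S$. Rescale lengths so that $g(y)=1$. Define

$$\psi(x)=1+\|x-y\|,\qquad w=\psi^{-(d+3)},\qquad E_s=\sum_{x\in S}w(x)\,r_s(x)^2,\qquad n_y=|B_S(y,1)|.$$

Since $g$ is 1-Lipschitz, $g\le\psi$.

Suppose $z$ owns $x$ at a time $s<t$. Then $|\psi(x)-\psi(z)|\le\|x-z\|\le\theta\psi(x)$. So $\ln\psi$ varies by at most $\ln\frac{1+\theta}{1-\theta}\le3\theta$ within a cell. Lemma 2 applies with $\chi=3(d+3)\theta=T^{-1/2}$. As $\cosh\chi\le e^{\chi^2/2}$, we obtain $E_t\le e^{1/2}E_0$.

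At most $2^{(i+1)d}n_y$ data points satisfy $2^i\le\psi<2^{i+1}$. Hence

$$E_0\le\Big(\frac\theta8\Big)^{d+2}\sum_{x\in S}\psi(x)^{-(d+1)}\le\Big(\frac\theta8\Big)^{d+2}2^{d+1}n_y=\frac18\cdot\frac{\theta^{d+2}n_y}{4^{d+1}}.$$

Now suppose $r_t(y)>\theta$. Every point of $B_S(y,\theta/2)$ then has $r_t>\theta/2$, and its weight is at least $(1+\theta/2)^{-(d+3)}\ge e^{-1/6}$. By (2) there are at least $(\theta/4)^dn_y$ such points. So

$$E_t\ge e^{-1/6}\,\frac{\theta^{d+2}n_y}{4^{d+1}}.$$

Together these bounds give $8\le e^{2/3}$, which is false. This completes the induction.

For the last statement take $g=f/(2\sqrt T)$. Then $(\theta/8)^{1+d/2}g=f/\Lambda(d,T)$, and $\theta g=f/(6(d+3)T)\le\varepsilon f$. ∎

It remains to check the initial condition. From here to the end of A.3, let $a=4\ln N$.

**Lemma 4.** *For uniform or $k$-means++ seeds, with probability at least $1-2/N^2$,*

$$|C_0\cap B(x,\lambda r_0(x))|\le3a\,(4\lambda)^{d+2}\qquad\text{for all }x\in S,\ \lambda\ge1.\tag{3}$$

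*For uniform seeds, on the same event, every set $A=B_S(x,r)$ with $x\in S$ satisfies*

$$\tfrac12\mu(A)-a\le|C_0\cap A|\le2\mu(A)+a,\qquad\text{where }\mu(A)=k|A|/N.\tag{4}$$

*Proof.* There are at most $N^2$ distinct sets $A$ of this form. Inequality (3) is trivial when $r_0(x)=0$, so we only consider $r_0(x)>0$.

*Uniform seeds.* Let $X=|C_0\cap A|$. Exponential moments for sampling without replacement are at most those for sampling with replacement (Hoeffding, 1963, Theorem 4). Thus $\mathbb E\,e^{\pm X}\le\exp((e^{\pm1}-1)\mu(A))$. By Markov's inequality, each side of (4) fails with probability at most $e^{-a}=N^{-4}$. A union bound gives (4).

The set $B_S(x,r_0(x)/2)$ contains no seed, so it has $\mu\le2a$. By (2) and (4), the left side of (3) is at most $4a(4\lambda)^d+a$, which suffices.

*$k$-means++ seeds.* We use exponential clocks, as in Makarychev et al. (2020). Choose the first seed at time $0$. Afterwards, let each point become a seed at rate equal to its squared distance from the current seeds. The first $k$ seeds have the $k$-means++ distribution. We need two events.

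First, fix $x\in S$ and a distance $\rho>0$ from $x$ to another data point. While no seed is closer than $\rho$ to $x$, the points of $B_S(x,\rho/2)$ have total rate at least

$$R(x,\rho)=|B_S(x,\rho/2)|\,\rho^2/4.$$

So, except with probability $e^{-a}$, some seed is closer than $\rho$ to $x$ at time $a/R(x,\rho)$.

Second, fix $A$. Let $X(s)$ count the seeds in $A$ at time $s$, leaving out the first one to arrive in $A$. This process has rate at most $R_A=|A|\operatorname{diam}(A)^2$. Since $e-1<2$, the process $\exp(X(s)-2R_As)$ is a supermartingale starting at $1$. By the maximal inequality, except with probability $e^{-a}$, we have $X(s)\le2R_As+a$ for all $s$.

All these events hold together with probability at least $1-2/N^2$. Let $s$ be the arrival time of the $k$-th seed, and let $\rho=r_0(x)$. The first event gives $s<a/R(x,\rho)$. Apply the second to $A=B_S(x,\lambda\rho)$ and use (2):

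$$|C_0\cap A|\le1+a+\frac{2|A|(2\lambda\rho)^2\cdot4a}{|B_S(x,\rho/2)|\,\rho^2}\le1+a+2a(4\lambda)^{d+2}.$$

This implies (3). ∎

The running time uses three known results.

- A set with expansion constant at most $2^d$ has doubling dimension $O(d)$ (Gupta et al., 2003).
- For $N$ points of doubling dimension $O(d)$, a 2-spanner with $2^{O(d)}N$ edges can be built in $2^{O(d)}N\log N$ expected time, without knowing $d$ (Har-Peled and Mendel, 2006, Sections 5 and 9).
- In a graph with $N$ vertices, $E$ edges and positive weights, the $M$ nearest marked vertices of every vertex can be found in $O(M(N\log N+E))$ expected time (Har-Peled, 2016, Theorem 3.3 and Remark 3.4).

*Proof of Theorem 2.* Assume (3). Taking $\lambda=2\Lambda(d,T)$ shows that

$$f_M\ge2\Lambda(d,T)\,r_0\ \text{ on }S,\qquad\text{whenever }M(d,T)\le M<k.\tag{5}$$

(a) Let $M=M(d,T)$. We may assume $M<k$. By (5) and Lemma 3, the run is $f_M$-covered up to time $T$. By Lemma 1(iii), the owner of $x$ has its seed at distance less than $f_M(x)$. That seed is among the $M$ nearest to $x$.

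(b) The scale in line 3 satisfies $f\ge f_M/2$ on $S$. Once $M\ge M(d,T)$, either line 2 returns, or (5) and Lemma 3 show that the run is $f$-covered. In the second case all tests pass, as shown in A.1. So $M$ never exceeds $2M(d,T)$. Each value of $M$ costs $2^{O(d)}MN\log N$ for the lists and $O(MNT)$ for the iterations, including brute force when $k\le M$. These costs form a geometric series. The lists and the graph search use $2^{O(d)}MN$ memory.

(c) Let $y$ be the deleted point. Each ball centered at a remaining point keeps at least half of its points. So $S\setminus\{y\}$ has expansion constant at most $2^{d+1}$. Let $M=M(d+1,T)$, assume $M<k$, and put $f=f_M$. Inequality (3), and hence (5), also holds with $d+1$ in place of $d$. By Lemma 3, both runs are $f$-covered up to time $T$.

We claim that if a centroid has different positions in the two runs at time $t$, then both positions can be reached from $y$ in at most $3t$ hops. This is vacuous at $t=0$. A centroid that already differs at time $t$ needs only one more hop.

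Suppose centroid $j$ agrees at time $t$ and differs at time $t+1$. Then some point $x$ belongs to its cell in exactly one run. If $x=y$, use the hops $y\to z_j^t\to z_j^{t+1}$. Otherwise, $x$ has an owner $i\ne j$ in the other run. Centroid $i$ must differ between the runs at time $t$, or $x$ would rank $i$ and $j$ the same way in both. Starting from its position in the run where it owns $x$, use the hops $z_i^t\to x\to z_j^t\to z_j^{t+1}$. In both cases the last hop can be taken in either run. This proves the claim.

By Lemma 1(ii), a centroid that differs at time $T$ is within $f(y)/5$ of $y$. By Lemma 1(iii), its seed is at distance less than $f(y)$ from $y$. There are at most $M$ such seeds. ∎

### A.3 Centroid dimension proof

*Proof of Theorem 3.* Assume (3) and (4), and let $M=M(d,T)\ge a$. If $M\ge k$, then $c_{qk}(T)\le k+1$ suffices. Otherwise the run is $f$-covered up to time $T$ for $f=f_M$, as in A.2. Each centroid is therefore at most $T$ hops from its seed.

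Let $Z$ be $C_T$, or $C_T\cup\{x\}$ for some $x\in S$. Fix $u\in Z$ and $r>0$, and put $F=f(u)$. Let $y\in S$ be the seed of $u$ if $u$ is a centroid, and $y=u$ otherwise. Lemma 1(ii) gives $\|u-y\|\le F/4$. Write $\nu(\rho)=|C_0\cap B(y,\rho)|$. By (4) and the expansion constant of $S$,

$$\nu(2^i\rho)\le5\cdot2^{id}\,(\nu(\rho)+a)\qquad(i=1,2,\dots).\tag{6}$$

A centroid in $B(u,2r)$ is within $(F+2r)/4$ of its seed. Therefore

$$|Z\cap B(u,2r)|\le1+\nu(5r/2+F/2).\tag{7}$$

Suppose $r<2F$. The ball $B(y,F/2)$ lies within distance $3F/4$ of $u$, so $\nu(F/2)\le M$. By (6) with $i=4$, the right side of (7) is at most $1+5\cdot16^d(M+a)\le11\cdot16^dM$. Also $|Z\cap B(u,r)|\ge1$.

Suppose $r\ge2F$. A seed in $B(y,r/2)$ is within $5r/8$ of $u$, and it moves at most $(F+5r/8)/5\le9r/40$. So it ends in $B(u,r)$, and $|Z\cap B(u,r)|\ge\max(1,\nu(r/2))$. By (6) with $i=3$, the right side of (7) is at most $1+5\cdot8^d(\nu(r/2)+a)$. The ratio is at most $1+5\cdot8^d(1+a)\le11\cdot16^dM$. ∎

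### A.4 Lower bound proof

In Orthogonal Vectors we are given $\mathbf a_1,\dots,\mathbf a_n,\mathbf b_1,\dots,\mathbf b_n\in\{0,1\}^h$, and must decide whether some $\langle\mathbf b_i,\mathbf a_{i'}\rangle$ is zero. Under randomized SETH, no bounded-error algorithm does this in $O(n^{2-\delta})$ time when $h=\Theta(\log^2n)$, for any $\delta>0$ (Williams, 2005).

**Parameters.** Let $\beta=\lceil600/\gamma\rceil$. By repeating vectors and adding zero coordinates, assume that $n=2^{\beta L}$ for an integer $L$ and that $h$ is a power of $4$. Put

$$\sigma=2^{-L},\qquad\tau=\sigma^2/h,\qquad\eta=\sigma^4,\qquad m=\sigma^{-9},\qquad U=m^7,\qquad p=m^{24}.$$

We take $n$ large, so $1/m\le\eta=o(\tau)$. Implied constants in the estimates below are absolute. For positive numbers, $s\approx_\xi s'$ means $|\ln(s/s')|\le\xi$.

**The dataset.** Identify each index $i$ with a word $i_1\cdots i_L$ over an alphabet of size $2^\beta$. For each position $l$ and letter $v$, let $\mathbf e_{l,v}$ be a 0/1 vector with three ones, all with disjoint supports. Put $e_i=\sum_l2^{-l}\mathbf e_{l,i_l}$, so that $\|e_i\|^2=1-\sigma^2$. Define the unit vectors

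$$\omega_i=\big(e_i,\ 0,\ \sqrt\tau\,(\mathbf b_i,0,\mathbf 1-\mathbf b_i)\big),\qquad\alpha_i=\big(0,\ e_i,\ -\sqrt\tau\,(\mathbf a_i,\mathbf 1-\mathbf a_i,0)\big).$$

Then $\langle\omega_i,\alpha_{i'}\rangle=-\tau\langle\mathbf b_i,\mathbf a_{i'}\rangle\le0$. If $i$ and $i'$ first differ at position $l$, then

$$6\cdot4^{-l}\le\|\omega_i-\omega_{i'}\|^2\le6\sum_{j=l}^L4^{-j}+2\sigma^2=8\cdot4^{-l},\tag{8}$$

and the same holds for the $\alpha_i$. We will also use the identity

$$\|s\omega_i-s'\omega_{i'}\|^2=(s-s')^2+ss'\|\omega_i-\omega_{i'}\|^2.\tag{9}$$

Let $\mathbf e_*$ be the unit vector of one further coordinate. The dataset consists of $n$ *rays* and $n$ *groups*:

- ray $i$ holds the points $u^2\omega_i$, for $u=1,\ 1+\frac1p,\ \dots,\ U-\frac1p$;
- group $i$ holds the points $\alpha_i+(l\eta/p)\,\mathbf e_*$, for $l=0,\dots,p-1$.

Thus $N=npU=nm^{31}\le n^{1+\gamma/2}$. The ambient dimension is $O_\gamma(\log^2N)$, and the coordinates are dyadic numbers with $O(\log N)$ bits. Set $k=(1-\eta)nmU$.

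**Lemma 5.** *This dataset has expansion constant $2^{O(\beta)}$.*

*Proof.* Write $\asymp$ for equality up to a factor $2^{O(\beta)}$. Exactly $2^{\beta(L-l+1)}$ words agree with a given word before position $l$. By (8), the number of $\omega_{i'}$ within distance $r$ of $\omega_i$ is therefore $\asymp H(r)$, where $H(r)=1+n\min(r,1)^\beta$. The same holds for the $\alpha_i$.

Let $x=s\omega_i$ be a ray point, and let $r\le s/2$. The ball $B(x,r)$ contains no group point. By (9), its points $s'\omega_{i'}$ satisfy $|s-s'|\le r$ and $\|\omega_i-\omega_{i'}\|\le2r/s$. It contains all ray points with $|s-s'|\le r/2$ and $\|\omega_i-\omega_{i'}\|\le r/(2s)$. Consecutive norms in this range differ by $\Theta(\sqrt s/p)$. So

$$|B_S(x,r)|\asymp(1+pr/\sqrt s)\,H(r/s).$$

Let $x$ be a group point, and in this case put $s=2$. For $r\le s/2$ the ball contains no ray point. The groups form a product set, so

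$$|B_S(x,r)|\asymp\min(p,\,1+pr/\eta)\,H(r).$$

For either kind of point and $r\ge s/2$, we claim that

$$|B_S(x,r)|\asymp np\,\min(\sqrt r,\,U).$$

The upper bound holds because all points of the ball have norm at most $3r$. For $r\le8s$, the lower bound follows from the case $r=s/2$ above. For $r\ge8s$, it holds because the ball contains all ray points of norm at most $r/2$.

Each expression grows by a factor $2^{O(\beta)}$ when $r$ doubles, and the expressions agree at $r=s/2$ up to such a factor. ∎

**An ideal ray.** The average of $u^2$ over the interval between $\sqrt s$ and $\sqrt{s'}$ is

$$\Gamma(s,s')=\tfrac13\big(s+\sqrt{ss'}+s'\big)\le\tfrac12(s+s').$$

Both $\Gamma$ and the arithmetic mean are increasing in each argument and homogeneous of degree one. Hence they preserve order and the relation $\approx_\xi$.

Let $J=m(U-1)$. We define ideal cell boundaries $\bar y_0^t,\dots,\bar y_J^t$ and ideal centroids $\bar z_1^t,\dots,\bar z_J^t$. Start with $\bar y_j^0=(1+j/m)^2$ and $\bar z_j^0=\bar y_{j-1}^0$. Keep $\bar y_0^t=1$ and $\bar y_J^t=U^2$ fixed, and otherwise set

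$$\bar z_j^{t+1}=\Gamma(\bar y_{j-1}^t,\bar y_j^t),\qquad\bar y_j^{t+1}=\tfrac12\big(\bar z_j^{t+1}+\bar z_{j+1}^{t+1}\big).$$

**Lemma 6.** *The numbers $\bar y_j^t$ and $\bar z_j^t$ are nondecreasing in $j$ and in $t$. There is a time $T_0$ with $\Omega(m)\le T_0\le2m^{22}$ at which*

$$(\bar z_1^{T_0}-1)^2=2+\tau+O(1/m)\qquad\text{and}\qquad\bar z_3^{T_0}>6.$$

*Such a time can be computed in $m^{30}\operatorname{polylog}n$ steps.*

*Proof.* Monotonicity in $j$ follows by induction from $\bar y_{j-1}^t\le\bar z_j^{t+1}\le\bar y_j^t$. For a fixed $t$, put $u_j=(\bar y_j^t)^{1/2}$, $v_j=u_j-u_{j-1}$ and $\Delta_j=\bar y_j^{t+1}-\bar y_j^t$. Expanding $\Gamma$ gives

$$2\Delta_j=u_j(v_{j+1}-v_j)+\tfrac13\big(v_j^2+v_{j+1}^2\big)\qquad(0<j<J).\tag{10}$$

At $t=0$ this says $\Delta_j=1/(3m^2)$. The recursion preserves order and $\approx_\xi$. So all the numbers are nondecreasing in $t$, and $\bar z_1^{t+1}\approx_{2/m}\bar z_1^t$ for every $t$.

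The sum of the inner boundaries is at most $JU^2\le m^{22}$. So some $t<2m^{22}$ has $\sum_j\Delta_j\le1/2$. We show that $v_1>2$ at this time.

Suppose not, and put $\phi_j=v_ju_{j-1}^{1/6}$. We claim that

$$\phi_j\le2+2\sum_{i<j}\Delta_i\le3.$$

This holds for $j=1$. If it holds for $j$, then $v_j\le3$, so $v_j/u_j\le3/4$. By concavity, $1-x/3\le(1-x)^{1/6}$ for $0\le x\le3/4$. Hence (10) gives

$$v_{j+1}\le v_j\Big(1-\frac{v_j}{3u_j}\Big)+\frac{2\Delta_j}{u_j}\le v_j\Big(\frac{u_{j-1}}{u_j}\Big)^{1/6}+\frac{2\Delta_j}{u_j}.$$

So $\phi_{j+1}\le\phi_j+2\Delta_j$, which proves the claim. Every $j$ with $u_j>U/2$ now has $v_j\le3(U/2-3)^{-1/6}\le4U^{-1/6}$. There are at most $mU$ such indices, and their $v_j$ sum to at least $U/2$. Hence $U\le(8m)^6$, which contradicts $U=m^7$.

Thus $v_1>2$ and $\bar z_1^{t+1}>\Gamma(1,9)=13/3$. Let $T_0$ be the first time at which $\bar z_1\ge1+\sqrt{2+\tau}$. Since $\bar z_1^0=1$, the bound on the step size gives the first estimate and $T_0=\Omega(m)$.

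At time $t=T_0-1$ we have $2.4\le\bar z_1^{t+1}\le(1+\bar y_1^t)/2$, so $\bar y_1^t\ge3.8$. We also have $\bar y_1^t\le\bar y_1^{t+1}\le(1+2\bar y_1^t+\bar y_2^t)/4$. Hence $\bar z_3^{T_0}\ge\bar y_2^t\ge2\bar y_1^t-1>6$.

Relative rounding errors only add up in the recursion, since it preserves $\approx_\xi$. Running it with $O(\log n)$ bits therefore finds a time with the stated properties. This takes $O(JT_0)=O(m^{30})$ arithmetic operations. ∎

**The seeds.** Each point is a seed with probability $(1-\eta)m/p$. Let $\nu_i(u)$ count the seeds of norm at most $u^2$ on ray $i$. Call the seeds *regular* if every group has at least $m/2$ seeds and

$$|\nu_i(u)-(1-\eta)m(u-1)|\le\eta mu/2\qquad\text{for all }i\text{ and }1\le u\le U.\tag{11}$$

For (11) it suffices that, at each grid value $u$, the count $\nu_i(u)$ is within $\eta mu/4$ of its mean. By the Chernoff bound for sampling without replacement, each of these conditions and each group condition fails with probability $\exp(-\Omega(\eta^2m))=\exp(-\Omega(n^{1/\beta}))$. There are at most $N$ conditions, so the seeds are regular with probability $1-o(1)$. We assume this from now on.

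Let $J_i=\nu_i(U)$. Inequality (11) gives $J_i\le J$ and $|1+\nu_i(u)/m-u|\le2\eta u$. So, if $z_{i,j}^0$ is the norm of the $j$-th seed on ray $i$,

$$z_{i,j}^0\approx_{O(\eta)}\bar y_j^0\qquad\text{and}\qquad\bar y_{J_i}^0\approx_{O(\eta)}U^2.\tag{12}$$

We name each centroid after the ray or group containing its seed. A *capture* occurs when a group centroid owns a ray point.

**Lemma 7.** *Let $t\le T_0$, and suppose there is no capture before time $t$. Then at time $t$:*

*(i) each group centroid lies on the segment spanned by its group;*

*(ii) the centroids of ray $i$ are $z_{i,j}^t\omega_i$, where $1\le z_{i,1}^t<\dots<z_{i,J_i}^t\le U^2$ and $z_{i,j}^t\approx_{O(\eta)}\bar z_j^t$;*

*(iii) each group point is owned by a centroid of its own group, and each ray point is strictly closer to some centroid of its own ray than to any centroid of another ray.*

*Proof.* We first show that (i) and (ii) imply (iii). A group point is within $\eta$ of a centroid of its group. It is at least $\sqrt6\,\sigma$ from the centroids of other groups, and at least $\sqrt2$ from all ray centroids.

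Next take a ray point $s\omega_i$ and a centroid $z'\omega_{i'}$ of another ray, with $z'=z_{i',j}^t$. By (ii) and Lemma 6, $z_{i,1}^t\le3$. So the first centroid of ray $i$ is within $2s$ of the point, which settles the case $z'>3s$.

If $z'\le3s$, put $z=z_{i,\min(j,J_i)}^t$. Then $z\approx_{O(\eta)}z'$. For $j\le J_i$ this follows directly from (ii). For $j>J_i$ it follows from (ii), (12) and $\bar y_{J_i-1}^0\le\bar z_{J_i}^t\le\bar z_j^t\le U^2$. By (8) and (9),

$$(s-z)^2\le(s-z')^2+O(\eta)\,sz'<(s-z')^2+6\sigma^2sz'\le\|s\omega_i-z'\omega_{i'}\|^2.$$

This proves (iii).

We now prove (i) and (ii) by induction. Put $y_{i,0}^t=1$ and $y_{i,J_i}^t=U^2$, and let the other $y_{i,j}^t$ be the midpoints $(z_{i,j}^t+z_{i,j+1}^t)/2$. For a large absolute constant $K$, put $\xi_t=K(\eta+t/p)\le2K\eta$. We maintain the statement

$$z_{i,j}^t\approx_{\xi_t}\bar z_j^t\qquad\text{and}\qquad y_{i,j}^t\approx_{\xi_t}\bar y_j^t.$$

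It holds at $t=0$ by (12).

Suppose it holds at time $t$, and no capture occurs then. By (iii), every centroid owns only points of its own ray or group. So (i) persists. The cell of $z_{i,j}^t\omega_i$ consists of the points $u^2\omega_i$ with $u^2$ between $y_{i,j-1}^t$ and $y_{i,j}^t$, possibly without the endpoints.

If this cell is nonempty, its extreme values $u^-\le u^+$ are within $1/p$ of the square roots of the two boundaries. Comparing sums with integrals,

$$\Gamma\big((u^--1/p)^2,\,(u^+)^2\big)\le z_{i,j}^{t+1}\le\Gamma\big((u^-)^2,\,(u^++1/p)^2\big).$$

If the cell is empty, those square roots are within $1/p$ of each other, and the centroid stays between the boundaries. In both cases

$$z_{i,j}^{t+1}\approx_{O(1/p)}\Gamma(y_{i,j-1}^t,y_{i,j}^t)\approx_{\xi_t}\bar z_j^{t+1}.$$

This gives the required bound for the centroids, and taking midpoints gives it for the inner boundaries. For the last boundary it follows from (12) and $\bar y_{J_i}^0\le\bar y_{J_i}^{t+1}\le U^2$. Each centroid stays between its old boundaries and distinct centroids stay distinct, so the order is preserved. ∎

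*Proof of Theorem 4.* By Lemma 5 we can take $d=O(\beta)=O(1/\gamma)$. Also $T_0+1\le m^{23}\le N^\gamma$.

While Lemma 7 applies, the squared distance from a ray point $s\omega_i$ to a centroid of group $i'$ is

$$s^2+1+2s\tau\,\langle\mathbf b_i,\mathbf a_{i'}\rangle+\zeta\qquad\text{for some }0\le\zeta\le\eta^2.\tag{13}$$

Suppose there is no orthogonal pair. Then (13) is at least $s^2+1+2\tau$. For $t\le T_0$, Lemmas 6 and 7 bound the squared distance from $s\omega_i$ to the first centroid of its ray by

$$\max\big(s^2,\ (z_{i,1}^t-1)^2\big)\le\max\big(s^2,\ 2+\tau+O(\eta)\big).$$

This is smaller, because $s\ge1$ and $\eta=o(\tau)$. By induction, no capture occurs at any time $t\le T_0$.

Suppose instead that $\langle\mathbf b_i,\mathbf a_{i'}\rangle=0$, and that no capture occurs before time $T_0$. At time $T_0$, the nearest ray centroid to the data point $\omega_i$ has squared distance at least $2+\tau-O(\eta)$. By (13), the centroids of group $i'$ have squared distance at most $2+\eta^2$. So $\omega_i$ is captured.

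Hence a capture occurs by time $T_0$ if and only if there is an orthogonal pair.

(a) Take an instance with no orthogonal pair, and let $T=T_0$. There are at least $nm/2$ group centroids. At time $T$, the first centroid of each ray has norm between $2.4$ and $2.5$, and the third has norm above $5$.

The ball $B(\omega_1,1)$ contains no centroid, while $B(\omega_1,2)$ contains every group centroid by (13). Adding the data point $\omega_1$ to $C_T$ therefore gives

$$c_{qk}(T)\ge n\ge N^{1-\gamma}\ge T^{(1-\gamma)/\gamma}.$$

The ball of radius $2$ around the first centroid of a ray contains no group centroid, and at most two centroids of each ray. The concentric ball of radius $4$ contains every group centroid. So $c_k(T)\ge m/4\ge T^{1/23}$.

(b) Given an instance of Orthogonal Vectors, build the dataset, compute $T_0$, and draw the seeds. This takes $N\operatorname{polylog}N$ time. Run the supposed algorithm with $T=T_0+1$.

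In the first block of coordinates, group points are zero, while ray points are nonnegative and nonzero. So a capture occurs by time $T_0$ exactly when some group centroid has a nonzero first block in one of $C_1,\dots,C_T$. As $kT\le N$, we can check this in $N\operatorname{polylog}N$ time.

The answer is correct with probability at least $2/3-o(1)$. Since $k\le N\le n^{1+\gamma/2}$, the total time is

$$O\big((kN)^{1-\gamma}\big)+N\operatorname{polylog}N=O(n^{2-\gamma}).$$

This contradicts randomized SETH. ∎
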